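\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\oQ}{\overline Q}
\newcommand{\oG}{\overline G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Obs}{Obs}
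\DeclareMathOperator{\inte}{int}
\allowdisplaybreaks

\begin{document}
\title{\bf Exact Controllability for a Refined Stochastic Wave Equation with Localized Diffusion Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The refined stochastic wave equation of L\"u and Zhang has one boundary control and two controls in the diffusion terms. In the known exact controllability theorems, the last two act on the whole space-time cylinder. We localize them. We assume that the domain carries a strictly convex function without critical points on the boundary, that the boundary control acts where this function increases outwards, and that the time exceeds an explicit threshold. Then the two diffusion controls have to act together only near an explicit terminal region. Near a second, larger region, either one of them suffices, and elsewhere both can be switched off. These regions do not depend on the random lower order coefficients. Neither region can be reduced for Euclidean balls and spherical shells of dimension at least two, when the drift has no lower order terms. The main tool is a Carleman estimate which bounds the unobserved martingale terms of the adjoint equation. We also show that the $H^{-1}$-valued diffusion control cannot be required to be $L^2$-valued.
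\end{abstract}

\noindent{\bf Key Words}. Exact controllability, stochastic wave equation, localized diffusion control, Carleman estimate, observability estimate.

\medskip
\noindent{\bf AMS subject classifications}. Primary, 93B05; Secondary, 60H15, 93B07, 35B45.

\section{Introduction}

Fix $T>0$, a bounded domain $G\subset\R^n$ whose boundary $\Gamma$ is of class $C^2$, and an open subset $\Gamma_0$ of $\Gamma$. Put $Q=(0,T)\times G$, $\Sigma=(0,T)\times\Gamma$ and $\Sigma_0=(0,T)\times\Gamma_0$. We work on a complete probability space with a real Brownian motion $W$ and its augmented natural filtration $\F=\{\mathcal F_t\}$. For an elliptic operator $Ly=\sum_{j,k}(a^{jk}y_{x_j})_{x_k}$, we study the control system
\begin{equation}\label{sys}
\begin{cases}
dy=(\hat y+a_6f)dt+(a_4y+f)dW(t)&\text{in }Q,\\
d\hat y-Ly\,dt=(a_1\cdot\nabla y+a_2y+a_5g)dt+(a_3y+g)dW(t)&\text{in }Q,\\
y=\chi_{\Sigma_0}h&\text{on }\Sigma,\\
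y(0)=y_0,\quad \hat y(0)=\hat y_0&\text{in }G.
\end{cases}
\end{equation}
The controls are
\[
f\in L^2_\F(0,T;L^2(G)),\qquad g\in L^2_\F(0,T;H^{-1}(G)),\qquad h\in L^2_\F(0,T;L^2(\Gamma_0)).
\]
The assumptions on the coefficients are listed in Section 2. For $a_6=0$, this is the refined stochastic wave equation proposed in \cite{LZ}. The term $a_6f$ was added in \cite{LL}. We ask where in $Q$ the controls $f$ and $g$ have to act.

\begin{definition}
Let $Q_f,Q_g$ be closed subsets of $\oQ$. We call \eqref{sys} exactly controllable at time $T$ from $(Q_f,Q_g)$ if every $(y_0,\hat y_0)\in L^2(G)\times H^{-1}(G)$ can be steered at time $T$ to every element of $L^2_{\mathcal F_T}(\Omega;L^2(G)\times H^{-1}(G))$ by controls such that, almost surely, $f=0$ in $Q\setminus Q_f$ and $g=0$ in $Q\setminus Q_g$.
\end{definition}

The closest earlier results are these.
\begin{itemize}
\item L\"u and Zhang \cite[Theorem 2.2]{LZ} proved exact controllability when $a_6=0$, $a_5$ vanishes on $\Gamma$, and $\oG$ carries a strictly convex function without critical points. Their time depends on $a_5$. Under continuity assumptions on $a_3$ and $a_4$, they also showed that neither $f$ nor $g$ can be confined to a cylinder $(0,T)\times G_0$ with $G\setminus\overline{G_0}\ne\emptyset$. See also \cite[Chapter 10]{book}.
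\item Liao and L\"u \cite{LL} allowed $a_6\neq0$ and obtained a time independent of the lower order coefficients, for $L=\Delta$ and $a_1=0$.
\item Systems with an internal drift control in place of $h$ were treated in \cite{LLL} by a Carleman estimate, and in \cite{LW} by lifting samplewise controls. The lifting uses a right inverse of the diffusion control operator.
\end{itemize}
All these controllability theorems have $Q_f=Q_g=\oQ$. This is in line with the finite dimensional theory, where, for constant coefficients, the control matrix in the diffusion must be onto \cite{Peng}.

We prove that much smaller sets suffice. For example, let $G$ be the unit ball, $L=\Delta$, $\Gamma_0=\Gamma$ and $T>2$. Then either one of the two diffusion controls may be confined to any neighborhood of the half ball
\[
\{|x|^2+(T-t)^2\le1,\ t\le T\},
\]
and at the same time the other to any neighborhood of $\{T-t\le 1+|x|\}$. For $n\geq2$, no smaller regions work for all coefficients. Intuitively, an increment of the noise emits waves, and an adapted boundary control can still correct those whose rays reach $\Gamma_0$ before time $T$.

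Two difficulties arise in the Carleman estimate for the adjoint equation.
\begin{itemize}
\item Its martingale integrand is not observed on a part of $Q$. This integrand enters the weighted identity at leading order, through an indefinite quadratic form.
\item Even where it is observed, it is known only up to the state multiplied by $a_5$ and $a_6$. This also produces terms of leading order.
\end{itemize}
We overcome both by using the square of the Carleman multiplier, which is usually spent on the source term. Orthogonality of martingale increments bounds this square from below by the contribution of the free waves that the noise has emitted in the recent past. When this contribution is added to the It\^o term, the sum is almost nonnegative wherever the time derivative of the weight is nonzero. Where the weight increases, it bounds either component of the integrand in terms of the other.

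Our starting identity is an integrated form of \cite[Lemma 6.1]{LZ}. The favorable sign of the It\^o term in the velocity, for an increasing weight, was used in \cite{LZ15,LL2}. We also borrow the convexification of weights from \cite{Hor}, reflection in time from inverse problems (e.g.\ \cite{IY}), the use of two weights with shifted centers (e.g.\ \cite{Shao}), and waves concentrated on rays \cite{Ral}.

Section 2 states the results, and Section 3 reduces them to observability. Section 4 contains the deterministic weighted estimates. The Carleman and observability estimates are proved in Sections 5 and 6, and the main theorems in Section 7. Section 8 lists some open questions.

\section{Main results}

The subscript $\F$ marks spaces of adapted processes, $\nu$ is the outward unit normal, and $|\cdot|_2$ is the norm of $L^2(G)$. Open sets and interiors in $\oQ$ refer to the relative topology. The matrix $A=(a^{jk})\in C^3(\oG;\R^{n\times n})$ is symmetric and positive definite on $\oG$. For $p,p'\in\R^n$ and $w\in C^2(\oG)$ we write $\ip{p}{p'}=Ap\cdot p'$, $|p|_A^2=\ip pp$ and
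\[
\Hess w(p)=\frac12\sum_{j,k,j',k'}\big[2a^{jk'}(a^{j'k}w_{x_{j'}})_{x_{k'}}-a^{jk}_{x_{k'}}a^{j'k'}w_{x_{j'}}\big]p_jp_k .
\]
This is the Hessian of $w$ in the metric $A^{-1}$, evaluated at $Ap$. Throughout,
\begin{equation}\label{coef}
\begin{gathered}
a_1\in L^\infty_\F(0,T;W^{1,\infty}(G;\R^n)),\qquad a_5\in L^\infty_\F(0,T;W^{1,\infty}(G)),\\
a_2,a_3,a_4,a_6\in L^\infty_\F(0,T;L^\infty(G)).
\end{gathered}
\end{equation}

\begin{condition}\label{cond}
There is a nonnegative $\ph\in C^2(\oG)$ such that $\Hess\ph(p)\ge2|p|_A^2$ on $\oG\times\R^n$, $\nabla\ph\ne0$ on $\Gamma$, and
$\Gamma_0=\{x\in\Gamma:\ip{\nabla\ph}{\nu}>0\}$.
\end{condition}

Put $R_0^2=\min\ph$, $R_1^2=\max\ph$, $R=\sqrt{R_1^2-R_0^2}$, and
\begin{align*}
K_1&=\Big\{(t,x)\in\oQ:\ T-t\le R+\sqrt{\ph(x)-R_0^2}\Big\},\\
K_2&=\Big\{(t,x)\in\oQ:\ T-t\le\sqrt{R_1^2-\ph(x)}\Big\}\subset K_1.
\end{align*}
The index is the number of diffusion controls used on the set.

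\begin{theorem}\label{main}
Assume \eqref{coef}, Condition \ref{cond} and $T>2R$. If the closed sets $Q_f,Q_g\subset\oQ$ satisfy
\begin{equation}\label{zones}
K_2\subset\inte Q_f\cap\inte Q_g,\qquad K_1\subset\inte Q_f\cup\inte Q_g,
\end{equation}
then \eqref{sys} is exactly controllable at time $T$ from $(Q_f,Q_g)$.
\end{theorem}

\begin{remark}
The special case $Q_f=Q_g=\oQ$ contains \cite[Theorem 2.2]{LZ}. Indeed, if $\ph,\mu_0,c_1,T$ satisfy Conditions 2.1 and 2.2 there, then $4\ph/\mu_0$ satisfies our Condition \ref{cond} with the same $\Gamma_0$, and $\mu_0>4c_1>16T^{-2}\max\ph$ gives $T>2R$. It also contains \cite[Theorem 2.1]{LL}: take $\ph=|x-x_0|^2$, and note that the time required there is at least $2\max_{\oG}|x-x_0|$.
\end{remark}

In the following model cases, \eqref{zones} is necessary up to the boundaries of $Q_f$ and $Q_g$.

\begin{theorem}\label{sharp}
Let $n\ge2$, $L=\Delta$ and $\ph=|x|^2$. Let $G$ be the ball $\{|x|<R_1\}$ or the shell $\{R_0<|x|<R_1\}$ with $R_0>0$, and let $\Gamma_0=\{|x|=R_1\}$. Assume \eqref{coef} with $a_1=0$ and $a_2=a_5=a_6=0$. If \eqref{sys} is exactly controllable at time $T$ from $(Q_f,Q_g)$, then
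\[
K_2\subset Q_f\cap Q_g,\qquad K_1\subset Q_f\cup Q_g.
\]
\end{theorem}

Thus the support of $g$ can be reduced. Its regularity cannot be raised to $L^2$, which answers a question in \cite[Section 9]{LZ} and \cite[Remark 2.3]{LL}.

\begin{theorem}\label{reg}
Assume \eqref{coef}, and let $T$ and $\Gamma_0$ be arbitrary. If $g$ is restricted to $L^2_\F(0,T;L^2(G))$, then \eqref{sys} is not exactly controllable at time $T$, even from $(\oQ,\oQ)$.
\end{theorem}

\section{The backward equation and a reduction of the problem}

Let $H=H^1_0(G)\times L^2(G)$, with $|\xi|_H^2=\int_G(|\nabla\xi_1|_A^2+\xi_2^2)dx$. The operator $\cA\xi=(\xi_2,L\xi_1)$ generates a unitary group $S(t)$ on $H$. We put $P_1\xi=(\xi_1,0)$, $P_2\xi=(0,\xi_2)$ and $B\xi=(a_5\xi_1,a_6\xi_2)$.

For $u=(z,\hat z)$, $U=(Z,\widehat Z)\in L^2_\F(0,T;H)$ and $F\in L^2_\F(0,T;L^2(G))$, consider
\begin{equation}\label{eq}
du=\big(\cA u+(0,F)\big)dt+U\,dW(t)
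\end{equation}
in the mild, or equivalently weak, sense. The deterministic hidden regularity estimate \cite{Lions} and It\^o's isometry give
\begin{equation}\label{hid}
\E\int_\Sigma|\partial_\nu z|^2d\Gamma dt\le C\,\E\Big(|u(0)|_H^2+|F|^2_{L^1(0,T;L^2(G))}+\int_0^T|U|_H^2dt\Big).
\end{equation}
The adjoint equation of \eqref{sys} is \eqref{eq} with
\begin{equation}\label{adj}
F=-\operatorname{div}(a_1z)+a_2z+a_3Z-a_4\widehat Z .
\end{equation}
By \cite[Lemma 3.1]{LZ}, each final datum $u(\tau)\in L^2_{\mathcal F_\tau}(\Omega;H)$, $0<\tau\le T$, determines a unique solution $(u,U)$ on $[0,\tau]$, and
\begin{equation}\label{back}
\sup_{t\le\tau}\E|u(t)|_H^2+\E\int_0^\tau|U|_H^2dt\le C\,\E|u(\tau)|_H^2.
\end{equation}
Set $V=(V_1,V_2)=U+Bu$. Substituting $U=V-Bu$ turns the adjoint equation into a forward equation with bounded lower order operators. Hence every $u(0)\in H$ and $V\in L^2_\F(0,T;H)$ give an adjoint solution, and all adjoint solutions on $[0,T]$ satisfy
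\begin{equation}\label{forw}
\E|u(T)|_H^2\le C\Big(\E|u(t)|_H^2+\E\int_t^T|V|_H^2ds\Big),\qquad 0\le t\le T.
\end{equation}

As in \cite{LZ,LL}, solutions of \eqref{sys} are defined by transposition. For every $\tau$ and every adjoint solution on $[0,\tau]$, one requires
\begin{multline}\label{dual}
\E\big[(\hat y(\tau),z(\tau))-(y(\tau),\hat z(\tau))\big]-(\hat y_0,z(0))+(y_0,\hat z(0))\\
=\E\int_0^\tau\big[(g,V_1)-(f,V_2)\big]dt-\E\int_0^\tau\!\!\int_{\Gamma_0}h\ip{\nabla z}{\nu}d\Gamma dt,
\end{multline}
where $(\cdot,\cdot)$ is the duality pairing. By \eqref{hid}, \eqref{back} and the Riesz theorem, this determines $(y(\tau),\hat y(\tau))$ as a bounded linear function of the data and the controls.

For $\alpha_f,\alpha_g\in C^\infty(\oQ)$ and an adjoint solution on $[0,T]$, put
\[
\Obs(u)=\E\int_{\Sigma_0}|\partial_\nu z|^2d\Gamma dt+\E\int_0^T|(\alpha_gV_1,\alpha_fV_2)|_H^2dt.
\]

\begin{proposition}\label{red}
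{\rm(i)} Suppose that $\supp\alpha_f\subset Q_f$, $\supp\alpha_g\subset Q_g$, and $\E|u(T)|_H^2\le C\Obs(u)$ for all adjoint solutions. Then \eqref{sys} is exactly controllable at time $T$ from $(Q_f,Q_g)$.

{\rm(ii)} Suppose that \eqref{sys} is exactly controllable at time $T$ from $(Q_f,Q_g)$. Then there is $C$ such that $\E|u(T)|_H^2\le C\,\E\int_{\Sigma_0}|\partial_\nu z|^2d\Gamma dt$ whenever $V_1$ and $V_2$ are supported in compact subsets of $Q\setminus Q_g$ and $Q\setminus Q_f$, respectively.
\end{proposition}

\begin{proof}
By linearity we may take $(y_0,\hat y_0)=0$.

(i) Let $f=\alpha_ff'$ and $g=\alpha_gg'$. By \eqref{dual}, the hypothesis says that the adjoint of the map $(f',g',h)\mapsto(y(T),\hat y(T))$ is bounded below. So this map is onto.

(ii) The admissible controls form a closed subspace. By the open mapping theorem, each target is reached with controls whose norm is at most $C$ times that of the target. Choose the target dual to $u(T)$, so that the left side of \eqref{dual} with $\tau=T$ is $\E|u(T)|_H^2$. The terms with $f$ and $g$ vanish, and the Cauchy--Schwarz inequality gives the claim.
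\end{proof}

\section{A weighted identity and estimates for free waves}

Fix $\Psi\in C^1(\oQ)$ and $\Phi\in C^2(\oQ)$ with
\begin{equation}\label{sign}
\ip{\nabla\Phi}{\nu}\le0\quad\text{on }[0,T]\times(\Gamma\setminus\Gamma_0).
\end{equation}
For $\zeta=(\zeta_0,\zeta')$, $\tilde\zeta=(\tilde\zeta_0,\tilde\zeta')\in\R\times\R^n$ and a function $w(t,x)$, write $Dw=(w_t,\nabla w)$ and
\[
[\zeta,\tilde\zeta]=\ip{\zeta'}{\tilde\zeta'}-\zeta_0\tilde\zeta_0,\qquad
\cH_w(\zeta)=w_{tt}\zeta_0^2-2\zeta_0\ip{\nabla w_t}{\zeta'}+\Hess w(\zeta').
\]
For $\la\ge1$, let $\ell=\la\Phi$, $\theta=e^\ell$, $q=[D\ell,D\ell]$ and $r=L\Phi-\Phi_{tt}-\Psi$. From now on, constants do not depend on $\la$. In this section, $\int$ without limits means integration over $G$. With a time $t$ and $u=(z,\hat z)\in H$ we associate
\begin{gather*}
v=\theta z,\qquad\hat v=\theta(\hat z+\ell_tz),\qquad Y=2\ip{\nabla\ell}{\nabla v}-2\ell_t\hat v+\la\Psi v,\\
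e(u)=|\nabla z|_A^2+\la^2z^2+\hat z^2,\qquad\|u\|_t^2=\int\theta^2e(u),\\
M(t;u)=\int\Big(\ell_t\big(\hat v^2+|\nabla v|_A^2-qv^2\big)-2\hat v\ip{\nabla\ell}{\nabla v}-\la\Psi v\hat v\Big).
\end{gather*}
The quantities $\|u\|_t^2$ and $\int(|\nabla v|_A^2+\la^2v^2+\hat v^2)$ are comparable. Hence
\begin{equation}\label{bd}
|M(t;u)|\le C\la\|u\|_t^2,\qquad|Y|_2\le C\la\|u\|_t.
\end{equation}

Let $\Pi_k$ be the projection onto the first $k$ Dirichlet eigenfunctions of $L$, applied to each component. It commutes with $S(t)$ and tends strongly to the identity on $H$. We carry out integrations by parts and It\^o's formula for $\Pi_ku$, whose components lie in $H^2(G)\cap H^1_0(G)$. After integration in time, the results extend to $u$, the boundary terms by \eqref{hid}. Assumptions on spatial supports are used only after this passage to the limit.

\begin{lemma}\label{ident}
If $u_t=\cA u+(0,F)$, then
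\begin{equation}\label{id}
\frac d{dt}M(t;u)=|Y|_2^2-\int_\Gamma\ip{\nabla\ell}{\nu}\theta^2|\nabla z|_A^2d\Gamma+\cB-\int\theta FY,
\end{equation}
where, with $\zeta=(\hat v,\nabla v)$,
\[
\cB=\la\int\big(2\cH_\Phi(\zeta)-r[\zeta,\zeta]\big)+\la^3\int\big(2\cH_\Phi(D\Phi)+r[D\Phi,D\Phi]\big)v^2+\la\int v\big(rY+[D\Psi,\zeta]\big).
\]
In particular, $|\cB|\le C\la\|u\|_t^2$.
\end{lemma}

\begin{proof}
We have $v_t=\hat v$, $v=\hat v=0$ on $\Gamma$, and
\begin{equation}\label{conj}
\hat v_t-Lv-qv+Y+\la rv=\theta F.
\end{equation}
The definition of $\Hess$ gives $\ip{\nabla v}{\nabla\ip{\nabla\ell}{\nabla v}}=\Hess\ell(\nabla v)+\frac12\ip{\nabla\ell}{\nabla|\nabla v|_A^2}$, and likewise $[Dq,D\ell]=2\cH_\ell(D\ell)$. Integration by parts then yields
\begin{align*}
-2\int\ell_t\hat v(\hat v_t-Lv)&=-\frac d{dt}\int\ell_t(\hat v^2+|\nabla v|_A^2)+\int\Big(\ell_{tt}(\hat v^2+|\nabla v|_A^2)-2\hat v\ip{\nabla\ell_t}{\nabla v}\Big),\\
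2\int\ip{\nabla\ell}{\nabla v}(\hat v_t-Lv)&=\frac d{dt}\int2\hat v\ip{\nabla\ell}{\nabla v}-\int_\Gamma\ip{\nabla\ell}{\nu}|\nabla v|_A^2d\Gamma\\
&\qquad+\int\Big(2\Hess\ell(\nabla v)-(L\ell)[\zeta,\zeta]-2\hat v\ip{\nabla\ell_t}{\nabla v}\Big),\\
\la\int\Psi v(\hat v_t-Lv)&=\frac d{dt}\int\la\Psi v\hat v+\la\int\big(\Psi[\zeta,\zeta]+v[D\Psi,\zeta]\big),\\
-\int qvY&=\frac d{dt}\int q\ell_tv^2+\int\big(2\cH_\ell(D\ell)+\la rq\big)v^2.
\end{align*}
Multiply \eqref{conj} by $Y$, integrate, and insert these four equalities.
\end{proof}

With $C_0=\max_{\overline\Sigma}|\ip{\nabla\Phi}{\nu}|$, define
\begin{align*}
b(t;u)&=C_0\la\int_{\Gamma_0}\theta^2|\nabla z|_A^2d\Gamma,\\
\cY(t;u)&=|Y|_2^2-\int_{\Gamma\setminus\Gamma_0}\ip{\nabla\ell}{\nu}\theta^2|\nabla z|_A^2d\Gamma+b(t;u).
\end{align*}
By \eqref{sign}, $\cY\ge|Y|_2^2+b$ and
\begin{equation}\label{sand}
|Y|_2^2-b\le\cY-2b\le|Y|_2^2-\int_\Gamma\ip{\nabla\ell}{\nu}\theta^2|\nabla z|_A^2d\Gamma\le\cY.
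\end{equation}
For $N\ge1$, $\sigma=N/\la$ and $\sigma\le t_0\le T-\sigma$, we introduce the quadratic form
\[
M_N(t_0;\xi)=M(t_0;\xi)+\int_0^{\sigma}\cY\big(t_0+s;S(s)\xi\big)ds,\qquad\xi\in H.
\]
It is nondecreasing in $N$. It will replace $M$ as the It\^o term in the Carleman estimate. Constants that depend on $N$ are written $C_N$.

\begin{lemma}\label{short}
We have $\|S(s)\xi\|_{t_0+s}\le C_N\|\xi\|_{t_0}$ for $|s|\le\sigma$, and
\[
0\le M_N(t_0;\xi)-M(t_0;\xi)\le C_N\la\|\xi\|_{t_0}^2.
\]
\end{lemma}

\begin{proof}
For $u(t)=S(t-t_0)\xi$,
\[
\frac d{dt}\|u\|_t^2=\int\theta^2\big(2\ell_te(u)-4\hat z\ip{\nabla\ell}{\nabla z}+2\la^2z\hat z\big)=O(\la\|u\|_t^2).
\]
This proves the first claim. Let $h_0\in C^1(\oG;\R^n)$ equal $\nu$ on $\Gamma$. Multiplying $z_{tt}=Lz$ by $2\theta^2h_0\cdot\nabla z$ and integrating by parts gives
\[
\int_{t_0}^{t_0+\sigma}\!\!\int_\Gamma\theta^2|\nabla z|_A^2d\Gamma dt\le C(1+\la\sigma)\sup_{t_0\le t\le t_0+\sigma}\|u\|_t^2.
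\]
Together with \eqref{bd}, this proves the second claim.
\end{proof}

The next result is the key estimate of the paper.

\begin{proposition}\label{key}
Let $\delta>0$. The inequalities below hold for all sufficiently large $\la$, uniformly in $t_0$ and $\xi$.

{\rm(i)} For every $\ep>0$ there is $N$ such that
\[
M_N(t_0;\xi)\ge-\ep\la\|\xi\|_{t_0}^2\qquad\text{if }|\Phi_t(t_0,\cdot)|\ge\delta\text{ on }\supp\xi.
\]

{\rm(ii)} There are $c_1,C_1>0$ with the following property. For every $\eta\in(0,1)$ there is $N$ such that, for $i=1,2$,
\[
M_N(t_0;\xi)\ge\eta\la\big(c_1\|\xi\|_{t_0}^2-C_1\|P_i\xi\|_{t_0}^2\big)\qquad\text{if }\Phi_t(t_0,\cdot)\ge\delta\text{ on }\supp\xi.
\]
\end{proposition}

\begin{proof}
Normalize $\|\xi\|_{t_0}=1$. We regard $M$, $Y$, $b$ and $m=\|S(s)\xi\|_{t_0+s}$ as functions of $s\in[-\sigma,\sigma]$ along the wave $S(s)\xi$, and abbreviate $M_N=M_N(t_0;\xi)$. This wave is supported within distance $C\sigma$ of $\supp\xi$. For $\la$ large in terms of $N$, we have $|\Phi_t|\ge\delta/2$ on that set at all times in $[t_0-\sigma,t_0+\sigma]$. In case (ii) we have $\Phi_t\ge\delta/2$ there. Also $\int_{-\sigma}^\sigma|\cB|ds\le C_N$, by Lemmas \ref{ident} and \ref{short}.

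\medskip
{\bf Step 1.} Put
\[
E_1=\int(|\nabla v|_A^2+\hat v^2-qv^2),\qquad E_2=\int\ell_t^2v^2,\qquad E_3=\int\ell_tv\hat v.
\]
Using \eqref{conj} with $F=0$ for $E_1$ and $E_3$, and $\int\ell_t\ip{\nabla\ell}{\nabla(v^2)}=O(m^2)$ for $E_2$, we get
\begin{gather*}
E_1'=-2\int\hat vY+O(m^2),\qquad E_2'=-\int\ell_tvY+O(m^2),\\
E_3'=\int\ell_t(\hat v^2-|\nabla v|_A^2+qv^2)-\int\ell_tvY+O(m^2).
\end{gather*}
Therefore $\Lambda=\frac12E_1+E_2-E_3$ satisfies
\begin{equation}\label{Lam}
|\Lambda|\le Cm^2,\qquad\Lambda'=M+O(m^2).
\end{equation}
Since $|\Phi_t|\ge\delta/2$ on the support, $E_0=E_1+C'E_2$ is comparable to $m^2$ for a large fixed $C'$. Moreover $|E_0'|\le Cm|Y|_2+Cm^2$. Gronwall's inequality for $\sqrt{E_0}$ gives
\begin{equation}\label{slow}
m(s)\le C_*m(s')+C_*\Big|\int_{s'}^s|Y|_2\Big|,\qquad|s|,|s'|\le\sigma,
\end{equation}
with $C_*\geq1$ independent of $N$.

\medskip
{\bf Step 2.} We prove (i). We may assume $M_N<0$. Then $\int_0^\sigma|Y|_2^2\le|M(0)|\le C\la$. By \eqref{id} and \eqref{sand}, $M(s)\le M_N+C_N$ for $0\le s\le\sigma$. Hence \eqref{Lam} and \eqref{slow} give
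\[
s(M_N+C_N)\ge\Lambda(s)-\Lambda(0)\ge-C-C\Big(\int_0^s|Y|_2\Big)^2.
\]
Divide by $s^2$ and integrate over $[1/\la,N/\la]$. Hardy's inequality $\int_0^\sigma s^{-2}(\int_0^s|Y|_2)^2ds\le4\int_0^\sigma|Y|_2^2$ yields
\[
(M_N+C_N)\log N\ge-C\la.
\]
Here $C$ is independent of $N$. Taking first $N$ and then $\la$ large proves (i).

\medskip
{\bf Step 3.} Suppose that $\Phi_t(t_0,\cdot)\ge\delta$ on $\supp\xi$ and that one component of $\xi$ is zero. We claim that there are $N_0$ and $c>0$ such that
\begin{equation}\label{one}
M_{N_0}\ge c\la.
\end{equation}
By \eqref{bd}, $|M(0)|\le C_M\la$ for some constant $C_M$. If $\int_0^\sigma|Y|_2^2\ge(C_M+1)\la$, then $M_N\ge\la$. So assume the opposite. Then \eqref{slow} gives $m(s)\le C(1+\sqrt{\la s})$ on $[0,\sigma]$.

The function $z$ is even or odd in $s$, so $e(S(s)\xi)$ and $|\nabla z|_A^2$ are even. On the support, $\theta(t_0-s)\le e^{-\delta\la s}\theta(t_0+s)$ for $s\geq 0$. Consequently
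\begin{equation}\label{refl}
b(-s)\le b(s),\qquad m(-s)\le Ce^{-\delta\la s}(1+\sqrt{\la s}),\qquad0\le s\le\sigma.
\end{equation}
Thus there is $N_1\geq1$, independent of $N$, such that $C_*m(-N_1/\la)\le1/2$ when $N\ge N_1$. Apply \eqref{slow} with $s=0$ and $s'=-N_1/\la$. Since $m(0)=1$, the Cauchy--Schwarz inequality gives
\[
\int_{-\sigma}^0|Y|_2^2\ge\frac{\la}{4C_*^2N_1}=:3c\la.
\]
Now integrate \eqref{id} over $[-\sigma,0]$, and use \eqref{sand}, \eqref{refl} and \eqref{bd}:
\[
M_N\ge M(0)+\int_{-\sigma}^0b\ge M(-\sigma)+3c\la-C_N\ge\big(3c-C(1+N)e^{-2\delta N}\big)\la-C_N.
\]
This proves \eqref{one} for a large $N_0$.

\medskip
{\bf Step 4.} Let $\xi$ be as in (ii). By \eqref{bd} and Lemma \ref{short}, the bilinear form of $M_{N_0}$ has norm at most $C\la$ with respect to $\|\cdot\|_{t_0}$. Applying \eqref{one} to $\xi-P_i\xi$ and using Young's inequality, we obtain
\[
M_{N_0}\ge\frac c2\la\|\xi\|_{t_0}^2-C_1\la\|P_i\xi\|_{t_0}^2.
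\]
Choose $N\ge N_0$ for which (i) holds with $\ep=\eta c/4$. Since $M_N\ge(1-\eta)M_N+\eta M_{N_0}$, assertion (ii) follows with $c_1=c/4$.
\end{proof}

\section{A Carleman estimate with unobserved martingale terms}

We say that $\Phi$ is \emph{pseudoconvex} on a compact set $\cK\subset\oQ$ if there is $r_0\in C(\oQ)$ such that, on $\cK$,
\begin{equation}\label{pc}
2\cH_\Phi(\zeta)-r_0[\zeta,\zeta]>0\quad(\zeta\ne0),\qquad2\cH_\Phi(D\Phi)+r_0[D\Phi,D\Phi]>0.
\end{equation}
In this case we choose $\Psi\in C^1(\oQ)$ so close to $L\Phi-\Phi_{tt}-r_0$ that \eqref{pc} also holds for $r$. Then there is $c_0>0$ such that
\begin{equation}\label{bulk}
\cB\ge2c_0\la\|u\|_t^2-C\|u\|_t^2-C\|u\|_t|Y|_2\qquad\text{if }\{t\}\times\supp u\subset\cK.
\end{equation}
For an $H$-valued process $\xi$, put $I(\xi)=\E\int_0^T\|\xi(t)\|_t^2dt$.

\begin{lemma}\label{local}
Let $\Phi$ satisfy \eqref{sign} and be pseudoconvex on a compact set $\cK\subset(0,T)\times\oG$. Let $u,F,U$ satisfy \eqref{eq} and be supported in $\cK$. Put $J=\E\int_0^T(|\theta F|_2^2+b(t;u))dt$. Then, for large $\la$,
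\begin{equation}\label{crude}
c_0\la I(u)+\E\int_0^T\Big(\frac12|Y|_2^2+M(t;U)\Big)dt\le CJ.
\end{equation}
Moreover, for any $N\ge1$ and $\ep>0$, and all $\la$ large in terms of them,
\begin{equation}\label{fine}
c_0\la I(u)+\E\int_0^TM_N(t;U)dt\le\ep\la I(U)+C_{N,\ep}J.
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula, the drift of $M(t;u(t))$ is the right side of \eqref{id} plus $M(t;U)$. The expectation of its integral over $(0,T)$ is zero. Using \eqref{sand}, \eqref{bulk} and Young's inequality, we get, for $0<\eta\le1/2$ and $\la$ large in terms of $\eta$,
\begin{equation}\label{eta}
c_0\la I(u)+\E\int_0^T\big((1-\eta)\cY(t;u)+M(t;U)\big)dt\le C_\eta J.
\end{equation}
The choice $\eta=1/2$ gives \eqref{crude}.

Let $\la$ be so large that $\cK\subset[\sigma,T-\sigma]\times\oG$. We claim that
\begin{equation}\label{lower}
\E\int_0^T\cY(t;u)dt\ge(1-\eta)\E\int_0^T(M_N-M)(t;U)dt-C_{N,\eta}J.
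\end{equation}
Only the supports in time matter here, so we may replace $u,F,U$ by their projections under $\Pi_k$. With $t'=\max(t-\sigma,0)$, write
\[
u(t)=S(t-t')u(t')+\int_{t'}^tS(t-s)U(s)dW(s)+w(t),\qquad w(t)=\int_{t'}^tS(t-s)(0,F(s))ds.
\]
The form $\cY(t;\cdot)$ is deterministic and nonnegative, and $u(t')$ is $\mathcal F_{t'}$-measurable. So the first two terms are orthogonal for $\E\cY(t;\cdot)$. It\^o's isometry and the Cauchy--Schwarz inequality give
\begin{align*}
\E\cY(t;u-w)&\ge\E\int_{t'}^t\cY\big(t;S(t-s)U(s)\big)ds,\\
\cY(t;w)&\le\sigma\int_{t'}^t\cY\big(t;S(t-s)(0,F(s))\big)ds.
\end{align*}
Integrate in $t$ and apply Fubini's theorem. The first right side becomes $\E\int_0^T(M_N-M)(s;U(s))ds$. By Lemma \ref{short}, the second becomes at most $NC_N\int_0^T|\theta F|_2^2ds$. Since $\cY(t;u)\ge(1-\eta)\cY(t;u-w)-\eta^{-1}\cY(t;w)$, this proves \eqref{lower}.

Insert \eqref{lower} into \eqref{eta}. By Lemma \ref{short},
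\[
\big(M+(1-\eta)^2(M_N-M)\big)(t;U)\ge M_N(t;U)-2\eta C_N\la\|U\|_t^2.
\]
Choosing $\eta$ with $2\eta C_N\le\ep$ gives \eqref{fine}.
\end{proof}

In the rest of this section and in the next, $O_f$ and $O_g$ are open subsets of $\oQ$ on which $\alpha_f=1$ and $\alpha_g=1$, respectively.

\begin{theorem}\label{carl}
Let $\Phi\in C^2(\oQ)$ satisfy \eqref{sign}, and let $O_0\subset\oQ$ be an open set containing $\{0,T\}\times\oG$. Assume that $\Phi$ is pseudoconvex on $\cK_0=\oQ\setminus O_0$, and that
\[
\cK_0\subset O_f\cup O_g,\qquad\cK_0\cap\{\Phi_t\le0\}\subset O_f\cap O_g.
\]
Then, for all large $\la$, every solution of \eqref{eq}, \eqref{adj} on $[0,T]$ satisfies
\begin{equation}\label{C}
I(u)+I(U)\le C\,\E\int_{O_0}\theta^2\big(e(u)+e(U)\big)dxdt+e^{C\la}\Obs(u).
\end{equation}
\end{theorem}

\begin{proof}
{\bf Step 1.} The function $\Phi$ is pseudoconvex on a compact neighborhood $\cK\subset(0,T)\times\oG$ of $\cK_0$. This fixes $\Psi$ and $c_0$. By \eqref{coef}, $\|B\xi\|_t^2\le C_B\|\xi\|_t^2$ for some $C_B>0$. For any element $u$ of $H$, we have
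\[
\ip{\nabla\ell}{\nabla(a_5v)}=a_5\Big(\frac12Y+\ell_t\hat v\Big)+O(\la|v|).
\]
Insert this into the definition of $M(t;Bu)$. We find a constant $C_2$, independent of $\delta>0$, such that
\begin{equation}\label{flat}
|M(t;Bu)|\le C_2(\delta\la+1)\|u\|_t^2+\frac12|Y|_2^2\qquad\text{if }|\Phi_t(t,\cdot)|\le2\delta\text{ on }\supp u.
\end{equation}
Fix $\delta$ so small that $C_2\delta\le c_0/4$ and $\cK_0\cap\{\Phi_t\le\delta\}\subset O_f\cap O_g$. Let $O_1,O_2,O_3,O_4$ be the intersections of $\inte\cK$ with
\[
O_g\cap\{\Phi_t>\delta\},\quad O_f\cap\{\Phi_t>\delta\},\quad O_f\cap O_g\cap\{\Phi_t<-\delta\},\quad O_f\cap O_g\cap\{|\Phi_t|<2\delta\},
\]
respectively. The sets $O_0,\dots,O_4$ cover $\oQ$. Take a subordinate smooth partition of unity $\chi_0,\dots,\chi_4$, and put
\begin{gather*}
u^j=(\chi_jz,\ \chi_j\hat z+\chi_{j,t}z),\qquad U^j=(\chi_jZ,\ \chi_j\widehat Z+\chi_{j,t}Z),\\
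F^j=\chi_jF+2\chi_{j,t}\hat z-2\ip{\nabla\chi_j}{\nabla z}+(\chi_{j,tt}-L\chi_j)z.
\end{gather*}
These triples solve \eqref{eq}, and $u=\sum u^j$, $U=\sum U^j$. Set
\[
\cR=I(u)+I(U)+\la^3(\max\theta^2)\Obs(u).
\]
For $j\ge1$, Lemma \ref{local} applies to $(u^j,F^j,U^j)$, and $J\le C\cR$ by \eqref{adj}. Furthermore,
\[
U^j+Bu^j=\chi_jV+\big(0,\chi_{j,t}(Z+a_6z)\big).
\]
We have $\chi_jV_1=\chi_j\alpha_gV_1$ for $j=1,3,4$, and $\chi_jV_2=\chi_j\alpha_fV_2$ for $j=2,3,4$. Also $\la^2(Z^2+z^2)\le e(U)+e(u)$. So, if $i=j\in\{1,2\}$, or if $j\in\{3,4\}$ and $i\in\{1,2\}$, then
\begin{equation}\label{seen}
\la I\big(P_i(U^j+Bu^j)\big)\le C\cR,\qquad\la I(P_iU^j)\le2C_B\la I(u^j)+C\cR.
\end{equation}

{\bf Step 2.} We show that
\begin{equation}\label{piece}
\la\big(I(u^j)+I(U^j)\big)\le C\cR,\qquad j=1,2,3,4.
\end{equation}

For $j=1,2$, fix $\eta\in(0,1)$ with $2\eta C_1C_B\le c_0/2$. Take $N$ from Proposition \ref{key}(ii), and use \eqref{fine} with $\ep=\eta c_1/2$. By \eqref{seen},
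\[
c_0\la I(u^j)+\frac{\eta c_1}2\la I(U^j)\le\eta C_1\la I(P_jU^j)+C\cR\le\frac{c_0}2\la I(u^j)+C\cR.
\]

For $j=3$, use Proposition \ref{key}(i) and \eqref{fine}, both with $\ep=c_0/(8C_B)$. By the first inequality in \eqref{seen},
\[
c_0\la I(u^3)\le2\ep\la I(U^3)+C\cR\le\frac{c_0}2\la I(u^3)+C\cR.
\]

For $j=4$, \eqref{bd} and Young's inequality give
\[
M(t;U^4)\ge-|M(t;Bu^4)|-\frac{c_0}4\la\|u^4\|_t^2-C\la\|U^4+Bu^4\|_t^2.
\]
Insert this into \eqref{crude}. By \eqref{flat}, \eqref{seen} and $I(u^4)\le C\cR$, we get $\frac{c_0}2\la I(u^4)\le C\cR$.

For $j=3,4$, the bound on $U^j$ now follows from \eqref{seen}. This proves \eqref{piece}.

\medskip
{\bf Step 3.} The quantity $I(u^0)+I(U^0)$ is bounded by the first term on the right of \eqref{C}. Sum over $j$, and absorb $C\la^{-1}(I(u)+I(U))$ into the left side.
\end{proof}

\section{Observability estimate for the adjoint equation}

\begin{theorem}\label{obs}
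Assume \eqref{coef}, Condition \ref{cond}, $T>2R$, $K_2\subset O_f\cap O_g$ and $K_1\subset O_f\cup O_g$. Then all solutions of \eqref{eq}, \eqref{adj} on $[0,T]$ satisfy
$\E|u(T)|_H^2\le C\Obs(u)$.
\end{theorem}

\begin{proof}
{\bf Step 1.} We construct a weight adapted to $K_1$ and $K_2$. For small $\ep>0$, put
\[
c=1-\ep,\qquad s=T-t+\ep^2,\qquad p(x)=R_1^2+\ep-\ph(x),\qquad\psi=-\frac ps-cs.
\]
Then $\ep\le p\le R^2+\ep$ and $\psi_t=c-p/s^2$. Let
\[
s_*=\sqrt{(R^2+\ep)/c},\qquad t_*=T+\ep^2-s_*,\qquad\gamma=-2cs_*.
\]
We claim that, if $\ep$ is small enough, then $0<t_*<T$ and
\begin{gather}
\{\psi\ge\gamma-2\ep\}\subset(O_f\cup O_g)\cap\{0<t<T\},\qquad\{\psi_t\le0\}\subset O_f\cap O_g,\label{w1}\\
\psi\ge\gamma\quad\text{on }\{t=t_*\}\text{ and on }\{t\ge t_*\}\setminus(O_f\cap O_g).\label{w2}
\end{gather}
First, $t_*\to T-R$ as $\ep\to0$. The inequality $\psi\ge\gamma-2\ep$ means $p+cs^2\le2(cs_*+\ep)s$. Every limit of such points as $\ep\to0$ satisfies $(T-t-R)^2\le\ph-R_0^2$, and so lies in $K_1$. Since $T>2R$, the set $K_1$ is contained in the open set $(O_f\cup O_g)\cap\{t>0\}$. Also $\psi(T,\cdot)\le-1/\ep$. Compactness now gives the first inclusion in \eqref{w1}. The second follows in the same way, because limits of points with $cs^2\le p$ lie in $K_2$.

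At $t=t_*$ we have $p\le cs^2$. By \eqref{w1}, the same holds outside $O_f\cap O_g$. Wherever $p\le cs^2$ and $s\le s_*$, we have $\psi\ge-2cs\ge\gamma$. This proves \eqref{w2}. We now fix $\ep$.

\medskip
{\bf Step 2.} We deal with the critical points of $\ph$. They lie in $G$, and the ordinary Hessian matrix $\ph''$ is positive definite at each of them. Hence there are finitely many, say $x^i$. Choose $\varrho\in C_0^\infty(G)$ equal to $\mathbf e_1\cdot(x-x^i)$ near each $x^i$, where $\mathbf e_1=(1,0,\dots,0)$. If there are none, take $\varrho=0$. Put
\[
\ph^\pm=\ph\pm\kappa\varrho,\qquad\psi^\pm=\psi\pm\kappa\varrho/s.
\]
By the inverse function theorem, for small $\kappa>0$ the critical points of $\ph^\pm$ are
$x^i\mp\kappa\ph''(x^i)^{-1}\mathbf e_1+o(\kappa)$. At these points $\pm\varrho<0$. Fix such a $\kappa$, so small that also
\begin{equation}\label{w3}
|\psi^\pm-\psi|\le\ep/4,\qquad\{\psi^\pm_t\le0\}\subset O_f\cap O_g,\qquad\Hess\ph^\pm\ge(2-\ep)|\cdot|_A^2.
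\end{equation}
For some $\kappa'>0$, the open set $G^\pm=\{\pm\varrho<-\kappa'\}$ contains all critical points of $\ph^\pm$. Moreover,
\begin{equation}\label{w4}
\psi^\mp-\psi^\pm\ge2\kappa\kappa'/(T+1)\quad\text{on }[0,T]\times G^\pm.
\end{equation}

{\bf Step 3.} We show that, for large $\mu$, the function $\Phi^\pm=e^{\mu\psi^\pm}$ is pseudoconvex on $[0,T]\times(\oG\setminus G^\pm)$. In this step we drop the superscript $\pm$, and write $k=2-3\ep/2$ and $|\zeta|^2=\zeta_0^2+|\zeta'|_A^2$. Since $s\psi=\ph-R_1^2-\ep-cs^2$, the product rule and \eqref{w3} give
\[
s\cH_\psi(\zeta)+2\zeta_0[D\psi,\zeta]=\cH_{s\psi}(\zeta)=\Hess\ph(\zeta')-2c\zeta_0^2\ge k[\zeta,\zeta]+\frac\ep2|\zeta|^2.
\]
Also $\cH_\Phi(\zeta)=\mu\Phi\big(\cH_\psi(\zeta)+\mu[D\psi,\zeta]^2\big)$. Take $r_0=2k\mu\Phi/s$, and let $\mu$ be so large that $\mu'=\mu\ep^2-4/\ep>0$. Then
\[
\frac s{2\mu\Phi}\big(2\cH_\Phi(\zeta)-r_0[\zeta,\zeta]\big)\ge\frac\ep4|\zeta|^2+\mu'[D\psi,\zeta]^2.
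\]
Using this with $\zeta=D\psi$, we obtain
\[
\frac s{2\mu^3\Phi^3}\big(2\cH_\Phi(D\Phi)+r_0[D\Phi,D\Phi]\big)\ge\frac\ep4|D\psi|^2+\mu'[D\psi,D\psi]^2+2k[D\psi,D\psi]\ge\frac\ep4|D\psi|^2-\frac{k^2}{\mu'}.
\]
On the set considered, $|D\psi|\ge|\nabla\ph|_A/s$ has a positive lower bound. So \eqref{pc} holds for a large $\mu$, which we take the same for both signs. On $\Gamma$ we have $\nabla\Phi=\mu\Phi\nabla\ph/s$, so \eqref{sign} holds as well.

\medskip
{\bf Step 4.} By \eqref{w1}, \eqref{w3} and Step 3, Theorem \ref{carl} applies to $\Phi^\pm$ with
\[
O_0=\{\psi<\gamma-2\ep\}\cup([0,T]\times G^\pm).
\]
Add the two estimates, and put $\Theta=e^{2\la\Phi^+}+e^{2\la\Phi^-}$. By \eqref{w4}, $e^{2\la\Phi^\pm}/\Theta\to0$ uniformly on $[0,T]\times G^\pm$ as $\la\to\infty$. The integrals over these two sets can therefore be absorbed, and
\[
\E\int_Q\Theta\big(e(u)+e(U)\big)dxdt\le C\,\E\int_{\{\psi<\gamma-2\ep\}}\Theta\big(e(u)+e(U)\big)dxdt+e^{C\la}\Obs(u).
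\]
Let $Q_*=\{\psi\ge\gamma-\ep\}$ and $\beta=e^{\mu(\gamma-5\ep/4)}-e^{\mu(\gamma-7\ep/4)}>0$. From \eqref{w3} and \eqref{back} we deduce
\begin{equation}\label{high}
\E\int_{Q_*}\big(e(u)+e(U)\big)dxdt\le C\la^2e^{-2\beta\la}\E|u(T)|_H^2+e^{C\la}\Obs(u).
\end{equation}

By \eqref{w2}, there is $t_1\in(0,t_*)$ such that
\[
[t_1,t_*]\times\oG\subset Q_*,\qquad[t_1,T]\times\oG\subset Q_*\cup(O_f\cap O_g).
\]
On $Q_*$ we use $e(V)\le C(e(u)+e(U))$. On $O_f\cap O_g$ we have $V=(\alpha_gV_1,\alpha_fV_2)$. Averaging \eqref{forw} over $t\in(t_1,t_*)$ thus gives
\[
\E|u(T)|_H^2\le C\,\E\int_{Q_*}\big(e(u)+e(U)\big)dxdt+C\Obs(u).
\]
Combine this with \eqref{high}, and fix $\la$ large enough to absorb the term with $\E|u(T)|_H^2$.
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Since $K_1$ and $K_2$ are compact, there are open sets $O_f,O_g$ with $\overline{O_f}\subset\inte Q_f$, $\overline{O_g}\subset\inte Q_g$, $K_2\subset O_f\cap O_g$ and $K_1\subset O_f\cup O_g$. Choose smooth $\alpha_f,\alpha_g$ supported in $Q_f,Q_g$ and equal to $1$ on $O_f,O_g$. Apply Theorem \ref{obs} and Proposition \ref{red}(i).
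\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $0<t_0<T$, and let $\xi\in C_0^\infty(G)^2$ satisfy
\begin{equation}\label{miss}
(\{t_0\}\times\supp\xi_1)\cap Q_g=\emptyset,\qquad(\{t_0\}\times\supp\xi_2)\cap Q_f=\emptyset.
\end{equation}
Let $w(t)$ be the first component of $S(t)\xi$. Here $B=0$, so $V=U$. For small $\tau>0$, take the adjoint solution with $u(0)=0$ and $U=\chi_{(t_0,t_0+\tau)}\xi$. Its source $F=a_3Z-a_4\widehat Z$ has norm at most $C\tau|\xi|_H$ in $L^1(0,T;L^2(G))$. By \eqref{back}, Proposition \ref{red}(ii), It\^o's isometry and \eqref{hid},
\[
\tau|\xi|_H^2\le C\,\E\int_{\Sigma_0}|\partial_\nu z|^2d\Gamma dt\le C\tau\int_0^{T-t_0}\!\!\int_\Gamma|\partial_\nu w|^2d\Gamma dt+C\tau^2|\xi|_H^2.
\]
Dividing by $\tau$ and letting $\tau\to0$, we get
\begin{equation}\label{kick}
|\xi|_H^2\le C\int_0^{T-t_0}\!\!\int_\Gamma|\partial_\nu w|^2d\Gamma dt,
\end{equation}
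with $C$ independent of $\xi$. Taking real and imaginary parts extends this to complex $\xi$.

For $x_0\in G$, a unit vector $\mathbf d$, and a nonzero $\rho\in C_0^\infty(G)$ supported close to $x_0$, put
\[
w_k(t,x)=k^{-1}e^{ik(\mathbf d\cdot x-t)}\rho(x-t\mathbf d),\qquad\xi^k=(w_k(0),\partial_tw_k(0)).
\]
Then $(\partial_t^2-\Delta)w_k=O(1/k)$ uniformly, while $|P_1\xi^k|_H$ and $|P_2\xi^k|_H$ tend to $|\rho|_2>0$.

\medskip
{\bf Case 1.} Suppose that $(t_0,x_0)\in Q\setminus(Q_f\cup Q_g)$ and $T-t_0<R+\sqrt{|x_0|^2-R_0^2}$. There is $\mathbf d$ such that $x_0+t\mathbf d\in G$ for $0\le t\le T-t_0$. In the ball, aim through the center. In the shell, take a direction close to a tangent to the inner sphere and missing that sphere. If $\supp\rho$ is small, then $\xi^k$ satisfies \eqref{miss}, and $w_k$ vanishes near $\Gamma$ for these times. Apply \eqref{hid} to $w-w_k$. The right side of \eqref{kick} is then $O(k^{-2})$ for $\xi=\xi^k$, a contradiction.

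\medskip
{\bf Case 2.} Suppose that $(t_0,x_0)\in Q\setminus(Q_f\cap Q_g)$ and $T-t_0<\sqrt{R_1^2-|x_0|^2}$. Take $\mathbf d\perp x_0$, so that $x_0+t\mathbf d\in G$ for $|t|\le T-t_0$. The functions $\frac12(w_k(t)\pm w_k(-t))$ have initial data $P_1\xi^k$ and $P_2\xi^k$. If $\supp\rho$ is small, both vanish near $\Gamma$ for $0\le t\le T-t_0$, and one of these two data satisfies \eqref{miss}. This contradicts \eqref{kick} as in Case 1.

\medskip
The points of $Q$ satisfying the two strict inequalities are dense in $K_1$ and $K_2$, respectively. Since $Q_f$ and $Q_g$ are closed, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
If the assertion were false, the argument for Proposition \ref{red}(ii) would give
\begin{equation}\label{false}
\E|u(T)|_H^2\le C\,\E\int_{\Sigma_0}|\partial_\nu z|^2d\Gamma dt+C\,\E\int_0^T\big(|V_1|_2^2+|V_2|_2^2\big)dt.
\end{equation}
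Fix a ball $G'\Subset G$. For $\xi_1\in C_0^\infty(G')$, take the adjoint solution with $u(0)=0$ and $V=\chi_{(T-\tau,T)}(\xi_1,0)$. It vanishes for $t\le T-\tau$. The group $S$ has finite propagation speed, and the lower order operators are local. Hence each Picard iterate of the forward equation, and so $u(t)$, is supported within distance $C(t-T+\tau)$ of $G'$ for $t\geq T-\tau$. For a small fixed $\tau$, it follows that $\partial_\nu z=0$ on $\Sigma$. Now \eqref{back} and \eqref{false} give
\[
\tau|(\xi_1,0)|_H^2=\E\int_0^T|V|_H^2dt\le C\,\E|u(T)|_H^2\le C\tau|\xi_1|_2^2
\]
for all $\xi_1\in C_0^\infty(G')$, which is impossible.
\end{proof}

\section{Further comments and open problems}

In \cite[Section 9]{LZ} it was suggested that one should look for a Carleman estimate which treats $Z$ and $\widehat Z$ as a part of the solution. Theorem \ref{carl} is of this kind: where the weight increases, one of them is estimated without being observed. The following questions are not settled here.

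\begin{itemize}
\item {\bf Optimal regions in other geometries.} Optimality is proved only for balls and shells. In other domains, and for $n=1$, the sets $K_1$ and $K_2$ may be larger than necessary. One would like to describe the best sets in terms of generalized rays, in the spirit of \cite{BLR}.
\item {\bf Particular coefficients.} Theorem \ref{sharp} shows that the regions cannot be reduced for all coefficients at once. It does not exclude smaller regions for particular nonzero $a_5$ and $a_6$.
\item {\bf The limiting case.} Theorems \ref{main} and \ref{sharp} leave open the choice $Q_f=K_2$, $Q_g=K_1$. They also give no rate for the control cost as the regions shrink to these sets.
\end{itemize}

\end{document}
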